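# ALIGNMENT WITH THIN OVERLAPS IN MANIFOLD LEARNING: AT MOST ONE UNWANTED EIGENVECTOR

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Local manifold learning methods obtain global coordinates from the lowest eigenvectors of an alignment matrix. When the local patches overlap thinly, the spectral gap can close and unwanted eigenvectors are mixed in. We determine the bottom of the spectrum, up to constants independent of the number of patches, when the patches are evenly sampled cells of a well-shaped simple polyhedral tiling that covers a $C^1$ domain of dimension $d\ge2$. The overlaps may have any thickness, including zero. We prove that there is at most one unwanted eigenvector, and that the next eigenvalue has the order it would have with thick overlaps. The gap itself is comparable to a weighted sum of the squared thicknesses plus a defect of the tiling. The defect vanishes for $d\ge3$ and for Voronoi tilings. If the local coordinates are isometric up to a small error, the unwanted eigenvector can be removed, with an error bound independent of the thickness. The proofs rest on a Korn-type inequality for functions whose Hessian is nearly uniformly definite, of either sign.

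## 1. INTRODUCTION

Suppose that data $x_j=f(\tau_j)+\epsilon_j$, $j=1,\dots,N$, lie near a manifold parameterized by a domain in $\mathbb R^d$. Local tangent space alignment (LTSA) [22] computes coordinates on small subsets of the data, called sections, and combines them into an alignment matrix $\Phi$. With exact local coordinates, the null space of $\Phi$ contains the constant vector and the $d$ coordinate vectors of the $\tau_j$. Recovering these depends on the gap $\lambda_{d+2}(\Phi)$.

Zha and Zhang [20] showed that the null space contains nothing else if the sections can be joined one at a time along overlaps of full affine dimension. For two sections of a curve they related the gap to the square of the size of the overlap. They left open how to measure the strength of overlap of many sections, how to separate the coordinates from unwanted eigenvectors, and how to account for noise.

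The null space and its perturbations were studied further in [19, 21]. Li, Li and Ye [13] bounded the gap for many sections under a full overlap condition, and such bounds degenerate as the overlaps flatten. The null space also appears in affine rigidity [9] and as the space of liftings of a polyhedral picture [18]. For simple tilings its dimension is classical [3, 6, 14]. These are statements about rank, and they give no estimate of the eigenvalues that is uniform in the number of sections.

Thin overlaps arise naturally when sections come from clustering, as in the alignment of mixtures of local linear models [5, 17]. Points are then shared only near the boundaries between clusters. We study sections that are evenly sampled cells of a well-shaped simple tiling covering a $C^1$ domain, with $d\ge2$ (Definitions 3.1 and 3.2). The cells have size $h$, each section has about $k$ points, and neighbors share about $\ell$ points in a layer of any thickness. Put $\Lambda=\ell h^4/k$. For small $h$ we prove the following.

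1. **There is at most one unwanted eigenvector.** We have $\lambda_{d+3}(\Phi)\asymp\Lambda$, even if no two sections are fully overlapped (Theorem 5.2).

2. **The strength of overlap is a mean square.** Theorem 5.3 determines $\lambda_{d+2}(\Phi)$ up to constants. For Voronoi tilings with separated sites it gives
$$\lambda_{d+2}(\Phi)\asymp\frac{h^2}{N}\sum_F\sigma_d(V_F-\bar v_Fe^T)^2,$$
where the columns of $V_F$ are the points shared across the facet $F$. The summand is the quantity proposed in [20] for two sections. For $d\geq3$, a single full overlap anywhere is necessary and sufficient for the null space to be correct.

3. **The unwanted eigenvector can be removed.** If the local coordinates are isometric up to an error $\eta h^2$, with $\eta$ below a constant, then $d+2$ eigenvectors determine the $\tau_j$ up to a rigid motion with error $O(\eta)$, whatever the thickness (Theorem 6.1). The usual procedure with $d+1$ eigenvectors can fail once $\eta$ is comparable to the relative thickness.

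The main tool is Theorem 4.1, a rigidity inequality in the spirit of [7, 8] for the cone of uniformly definite matrices of both signs. Its interior step adapts an argument of Šverák and Ball (see [4, 12, 16]), and its boundary step uses the monotonicity inequality studied by Kovalev [10]. To our knowledge the inequality is new.

NOTATION. The vector of ones is $e$. Eigenvalues are numbered in increasing order, $\sigma_d$ is the $d$-th largest singular value, and $\bar v$ is a column mean. We write $X\lesssim Y$ for $X\le CY$, and $X\asymp Y$ if also $Y\lesssim X$. Outside Section 4, all constants depend only on $d$, the domain $\Omega$ and the shape parameter $\alpha$.

## 2. AN ILLUSTRATIVE EXAMPLE

Divide an interval into $s$ sections that share only their endpoints. The layout can be folded at each shared point, so $\Phi$ has $s-1$ unwanted null vectors. A square grid in the plane behaves similarly, since it can be folded along every grid line.

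Now take the hexagons of a honeycomb, sharing points only on their edges. A null vector is a continuous function that is affine on each hexagon. Call the jump of its normal derivative across an edge a *crease*. The three creases at a vertex must be equal, so all creases are equal. Exactly one unwanted null vector remains:
$$w^0(x)=\max_i\big(z_i\cdot x-\tfrac12|z_i|^2\big),\tag{2.1}$$
where the $z_i$ are the centers. It is a polyhedral approximation of the paraboloid $|x|^2/2$.

This count does not bound the next eigenvalue. For an approximate null vector, each vertex passes the crease on with an error. On an irregular tiling it also multiplies the crease by a factor different from one. Across $1/h$ cells, these factors could conceivably produce many exponentially small eigenvalues. We show that they do not.

## 3. THE ALIGNMENT MATRIX OF A TILING

Let $d\ge2$, let $\Omega\subset\mathbb R^d$ be a bounded connected open set with $C^1$ boundary, and let $0<\alpha<1$. Throughout, $h\le h_0$ for a sufficiently small constant $h_0$.

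**Definition 3.1.** *A locally finite face-to-face tiling of $\mathbb R^d$ by convex polytopes, called cells, is* simple and well shaped *if:*

- *cells have diameter at most $h$, and edges have length at least $\alpha h$;*
- *exactly $d+1$ edges meet at each vertex, and the convex hull of their unit directions contains the ball of radius $\alpha$ about the origin.*

Any $d$ of the edges at a vertex span one of the $d+1$ cells there, and their directions form a basis with bounded condition number. Two cells at a vertex share a facet through it. Hence each cell contains a ball of radius $ch$, each facet contains a $(d-1)$-dimensional ball of radius $ch$, and a set of diameter $O(h)$ meets $O(1)$ faces.

Let $\mathcal V$ be the set of vertices within distance $Rh$ of $\Omega$, where $R=4+1/\alpha$. Let $\Omega_1,\dots,\Omega_s$ be the cells with a vertex in $\mathcal V$. They cover $\Omega$ and a rim of width $O(h)$, so $s\asymp h^{-d}$. Sums over $F$ run over the facets shared by two of these cells, and $n_F$ is a unit normal of $F$.

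Let $T=[\tau_1,\dots,\tau_N]$. Section $T_i$ consists of the columns with indices in $I_i$, and the sets $I_1,\dots,I_s$ cover $\{1,\dots,N\}$.

**Definition 3.2.** *The sections* follow the tiling*, with thicknesses $\delta_F\in[0,1]$, if the following hold.*

*1) The sets $I_i$ and $I_{i'}$ are disjoint unless their cells share a facet $F$. In that case we write $I_F=I_i\cap I_{i'}$.*

*2) There are numbers $k,\ell>0$ such that, for every affine function $g$ and up to factors in $[\alpha,1/\alpha]$,*

- *$\sum_{j\in I_i}g(\tau_j)^2$ equals $k$ times the mean of $g^2$ over $\Omega_i$;*
- *$\sum_{j\in I_F}g(\tau_j)^2$ equals $\ell$ times the mean of $g^2$ over the layer $\{x+tn_F:\ x\in F,\ |t|\le\delta_Fh\}$, which is $F$ itself if $\delta_F=0$.*

Each point then lies in $O(1)$ sections, $\ell\lesssim k$, and $N\asymp kh^{-d}$. For example, scale the Voronoi tiling of the lattice $A_d^*$, enlarge each cell by $\delta h$ with $\delta$ small, and sample uniformly. By the matrix Chernoff bound, the definition holds with high probability, with $\ell\asymp\delta k$, once $\ell\ge C\log s$.

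As in [20], the alignment matrix is $\Phi=\sum_iS_iP_iS_i^T$. Here $S_i$ selects the indices in $I_i$, and $P_i$ projects onto the orthogonal complement of $\operatorname{span}[e,T_i^T]$.

Let $\mathcal A$ be the space of families $a=(a_1,\dots,a_s)$ of affine functions. Let $\mathrm{Aff}\subset\mathcal A$ consist of the families whose members are all equal. Put
$$Q(y,a)=\sum_i\sum_{j\in I_i}(y_j-a_i(\tau_j))^2,\qquad \mathcal D(a)=\min_yQ(y,a),\qquad\mathcal M(a)=Q(0,a).$$
Then $y^T\Phi y=\min_aQ(y,a)$.

Suppose $n_F$ points from $\Omega_i$ to $\Omega_{i'}$. The *jump* $J_F$ is the root mean square of $a_{i'}-a_i$ on $F$, and the *crease* is $\kappa_F=n_F\cdot\nabla(a_{i'}-a_i)$. Define
$$\|a\|^2=\sum_i\int_{\Omega_i}a_i^2,\qquad\|\nabla a\|^2=\sum_i\int_{\Omega_i}|\nabla a_i|^2,$$
$$\mathcal J(a)=h^{d-4}\sum_FJ_F^2,\qquad\mathcal B(a)=h^{d-2}\sum_F\kappa_F^2,\qquad\mathcal B_\delta(a)=h^{d-2}\sum_F\delta_F^2\kappa_F^2.$$

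**Lemma 3.3.** *We have $\mathcal M(a)\asymp N\|a\|^2$ and $\mathcal D\asymp\Lambda N(\mathcal J+\mathcal B_\delta)$. For $p\le d+3$, $\lambda_p(\Phi)$ is comparable to the $p$-th eigenvalue of $\mathcal D$ relative to $\mathcal M$.*

*Proof.* The first claim follows from Definition 3.2. The best $y_j$ is the mean of the $O(1)$ values $a_i(\tau_j)$ with $j\in I_i$. Hence
$$\mathcal D(a)\asymp\sum_F\sum_{j\in I_F}(a_{i'}-a_i)(\tau_j)^2\asymp\ell\sum_F\big(J_F^2+\delta_F^2h^2\kappa_F^2\big),$$
and $\ell h^{4-d}\asymp\Lambda N$.

Among arrays indexed by the pairs $(i,j)$ with $j\in I_i$, consider the subspace of arrays $(y_j)$ and the subspace of arrays $(a_i(\tau_j))$. The squared sines of their principal angles are the lowest eigenvalues of $\mathcal D$ relative to $\mathcal M$. They are also the lowest eigenvalues of $y^T\Phi y$ relative to $\sum_i\sum_{j\in I_i}y_j^2\asymp|y|^2$. ∎

We next turn a family $a$ into a smooth function. Fix a smooth even $\varphi\ge0$ of integral one, supported in the ball of radius 2 and positive on the closed unit ball. Put $\varphi_h=h^{-d}\varphi(\cdot/h)$, and let $u_a$ be the restriction to $\Omega$ of $\varphi_h*\sum_ia_i1_{\Omega_i}$. The map $a\mapsto u_a$ is linear and fixes affine functions.

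For $K\ge1$, let $\mathcal K_K^+$ be the convex cone of positive semidefinite matrices whose largest eigenvalue is at most $K$ times the smallest. Put $\mathcal K_K=\mathcal K_K^+\cup(-\mathcal K_K^+)$. Matrix norms are Frobenius norms, and functions on $\Omega$ are measured in $L^2(\Omega)$.

**Lemma 3.4.** *There is a constant $K$ such that, for every $a\in\mathcal A$ and $u=u_a$,*
$$\|\operatorname{dist}(\nabla^2u,\mathcal K_K)\|^2\lesssim\mathcal J,\qquad\|\nabla^2u\|^2\lesssim\mathcal J+\mathcal B,\qquad\mathcal B\lesssim\mathcal J+\|\nabla^2u\|^2,\tag{3.1}$$
$$\|u\|\lesssim\|a\|,\qquad\|a\|^2\lesssim\|u\|^2+h^4(\mathcal J+\mathcal B),\tag{3.2}$$
$$\|\nabla a\|^2\lesssim\|\nabla u\|^2+h^2(\mathcal J+\mathcal B),\qquad\int_\Omega|\nabla u-\nabla a|^2\lesssim h^2(\mathcal J+\mathcal B).\tag{3.3}$$

*Proof.* Since $F$ contains a $(d-1)$-ball of radius $ch$, the function $a_{i'}-a_i$ is $O(J_F)$ on $F$ and has gradient $\kappa_Fn_F+O(J_F/h)$.

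*Step 1: one vertex.* Let $v\in\mathcal V$ have edge directions $\xi_0,\dots,\xi_d$. Let $\gamma_v$ be the gauge function of their convex hull, centered at $v$. It is convex, and affine on each of the $d+1$ cones spanned by the cells at $v$. Its gradients are the vertices of the polar simplex, which contains the unit ball and lies in the ball of radius $1/\alpha$. So its creases lie in $[2,2/\alpha]$.

A continuous function that is affine on these cones is determined by its $d+2$ values at $v$ and at the points $v+\alpha h\xi_p$. It is therefore an affine function plus $t\gamma_v$ for some $t$. At each of these points, prescribe the value of one $a_i$ whose cell contains the point. On each cell at $v$, the gradient of the resulting function differs from $\nabla a_i$ by $O(J_v/h)$, where $J_v$ is the largest jump on a facet through $v$. Thus any two facets $F,F'$ through $v$ satisfy
$$\kappa_F=\varrho\,\kappa_{F'}+O(J_v/h),\qquad\varrho=\frac{\kappa_F(\gamma_v)}{\kappa_{F'}(\gamma_v)}\in[\alpha,1/\alpha].\tag{3.4}$$

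*Step 2: short paths.* Two vertices of $\mathcal V$ at distance $O(h)$ are joined by a path of $O(1)$ edges within $\mathcal V$.

Indeed, let $p\in\overline\Omega$ be nearest to $v\in\mathcal V$. If $|v-p|\ge h/\alpha$, some edge at $v$ has direction $\xi$ with $\xi\cdot(p-v)\ge h$. Following it decreases $|v-p|^2$ by at least $\alpha h^2$. So $O(1)$ steps within $\mathcal V$ lead into the ball $B(p,h/\alpha)$. The second vertex leads to a ball $B(p',h/\alpha)$ in the same way.

Join $p$ to $p'$ by a curve in $\overline\Omega$ of length $O(h)$. The cells that meet this curve or the two balls have all their vertices in $\mathcal V$, and their edges form a connected graph of bounded size.

*Step 3: the Hessian.* For $x\in\Omega$, let $\Omega_{i(x)}$ contain $x$, and let $\kappa_x$ be the crease on one of its facets. Let $J(x)^2$ be the sum of $J_F^2$ over the facets within $Ch$ of $x$, for a sufficiently large constant $C$.

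Each edge lies in a facet, because $d\geq2$. We can therefore apply (3.4) along the paths of Step 2. For every facet with a vertex in $\mathcal V$ within $(R+5)h$ of $x$, this gives
$$\kappa_F=\varrho_F\kappa_x+O(J(x)/h),\qquad\varrho_F\asymp1.\tag{3.5}$$
Adding differences across facets along the same paths gives, for every $\Omega_i$ within $(R+4)h$ of $x$,
$$|(a_i-a_{i(x)})(x)|+h|\nabla(a_i-a_{i(x)})|\lesssim H(x):=J(x)+h|\kappa_x|.\tag{3.6}$$

Writing $[a]=a_{i'}-a_i$, we have
$$\nabla^2u(x)=\sum_F\int_F\Big(\varphi_h(x-z)\,\nabla[a]\,n_F^T+[a](z)\,n_F\nabla\varphi_h(x-z)^T\Big)dS(z).$$
By (3.5),
$$\nabla^2u(x)=\kappa_xM(x)+O(J(x)/h^2),\qquad M(x)=\sum_F\varrho_F\,n_Fn_F^T\int_F\varphi_h(x-z)\,dS(z).\tag{3.7}$$
Each integral is nonnegative and $O(1/h)$. It is at least $c/h$ for the facets of $\Omega_{i(x)}$, whose normals include a well-conditioned basis. So all eigenvalues of $M(x)$ are comparable to $1/h$.

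*Step 4: integration.* We have $\int_\Omega J^2\lesssim h^4\mathcal J$ and $\int_\Omega H^2\lesssim h^4(\mathcal J+\mathcal B)$. With (3.7), this proves the first two bounds in (3.1).

For each $i$, choose a ball $B_i\subset\Omega$ of radius $ch$ such that $\Omega_i$ and its neighbors lie within $(R+4)h$ of every point of $B_i$. These balls have bounded overlap. For $x\in B_i$ and a facet $F$ of $\Omega_i$, (3.6) and (3.7) give
$$h|\kappa_F|\lesssim H(x)\lesssim J(x)+h^2|\nabla^2u(x)|.$$
Integrating the square over $B_i$ and summing proves the third bound in (3.1).

Finally, (3.6) shows that $|u(x)-a_i(x)|+h|\nabla u(x)-\nabla a_i|\lesssim H(x)$ for $x\in B_i\cup(\Omega_i\cap\Omega)$. An affine function has comparable $L^2$ norms on $B_i$ and on $\Omega_i$. This gives (3.3) and the second bound in (3.2). The first bound in (3.2) is Young's inequality. ∎

## 4. A RIGIDITY INEQUALITY FOR DEFINITE HESSIANS

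The matrix $M(x)$ in (3.7) may oscillate arbitrarily at scale $h$, and the sign of $\kappa_x$ is unknown. All we retain is that the Hessian is close to $\mathcal K_K$. This turns out to be enough. In this section, constants may depend on $K$, and we write $E_u=\operatorname{dist}(\nabla^2u,\mathcal K_K)$.

**Theorem 4.1.** *Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded connected $C^1$ domain. Let $K\ge1$, and let $\chi_0\in C_c^\infty(\Omega)$ be nonnegative and not identically zero. There is $C=C(\Omega,K,\chi_0)$ such that, for all $u\in H^2(\Omega)$,*
$$\|\nabla^2u\|\le C\Big(\|E_u\|+\Big|\int_\Omega u\,\Delta\chi_0\Big|\Big).$$

We use two published facts.

**(Q)** [2] Let $b$ be a nonconstant $H^1_{\rm loc}$ map from a connected planar domain to $\mathbb R^2$, with $|\nabla b|^2\le C\det\nabla b$ almost everywhere. Then $b$ is continuous, is differentiable with positive Jacobian almost everywhere, and is locally injective outside a discrete set.

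**(B)** [4] A $C^1$ function on a convex open set is strictly convex if its gradient is locally injective and it has a locally supporting hyperplane at some point.

**Lemma 4.2.** *Let $U$ be open and connected. Suppose $u_n\rightharpoonup u$ in $H^2(U)$ and $E_{u_n}\to0$ in $L^2(U)$. Then, with $K'$ and $C$ depending only on $d$ and $K$:*

*1) $\nabla^2u\in\mathcal K_{K'}$ almost everywhere, and $\operatorname{sign}\Delta u\in\{-1,0,1\}$ is almost everywhere constant.*

*2) $\limsup\int\chi|\nabla^2u_n|^2\le C\int\chi|\nabla^2u|^2$ for every nonnegative $\chi\in C_c^\infty(U)$.*

*Proof.* For orthonormal $\xi,\zeta$, put $\det_{\xi\zeta}M=M_{\xi\xi}M_{\zeta\zeta}-M_{\xi\zeta}^2$. On $\mathcal K_K$ this is at least $|M|^2/(dK^2)$. Hence every symmetric $M$ satisfies
$$\det\nolimits_{\xi\zeta}M\ge c|M|^2-C\operatorname{dist}(M,\mathcal K_K)^2.$$
The identity
$$\int\chi\det\nolimits_{\xi\zeta}\nabla^2u=\int\partial_\xi u\,\big(\partial_\zeta\chi\,\partial_{\xi\zeta}u-\partial_\xi\chi\,\partial_{\zeta\zeta}u\big)$$
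shows that its left side is weakly continuous in $H^2$. Therefore
$$c\limsup\int\chi|\nabla^2u_n|^2\le\int\chi\det\nolimits_{\xi\zeta}\nabla^2u,$$
which proves 2).

By weak lower semicontinuity, $\det_{\xi\zeta}\nabla^2u\ge c|\nabla^2u|^2$ almost everywhere. This holds simultaneously for a countable dense set of pairs $\xi,\zeta$, and so for all pairs. Taking eigenvectors for $\xi$ and $\zeta$ gives $\nabla^2u\in\mathcal K_{K'}$ with $K'=1/c$.

It remains to fix the sign. Let $d=2$ and suppose $u$ is not affine. Apply (Q) to $\nabla u$. Every disc in $U$ that avoids the discrete set contains a point where the Hessian exists and is definite. At that point, $u$ or $-u$ has a locally supporting plane. By (B), $u$ is strictly convex or strictly concave on the disc. The complement of the discrete set is connected, so the same alternative holds everywhere. Also $\Delta u\ne0$ almost everywhere, by (Q).

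Let $d\geq3$, and take a cube in $U$. A principal $2\times2$ submatrix of a matrix in $\mathcal K_{K'}$ lies in the corresponding planar cone and has the same sign, zero included. So the planar result applies on almost every coordinate 2-plane of the cube. It follows that $\operatorname{sign}\Delta u$ is almost everywhere independent of each coordinate. It is thus constant on the cube, and hence on $U$. ∎

The next lemma prevents concentration at a flat boundary. Write $x=(x',x_d)$, and put $Z_t=\{|x'|<3K'+8,\ t<x_d<2\}$.

**Lemma 4.3.** *Let $0<t<1$ and $u\in H^2(Z_t)$, with $\nabla^2u\in\mathcal K^+_{K'}$ almost everywhere. Then, with $C$ independent of $t$,*
$$\int_{\{|x'|<1,\ t<x_d<1\}}|\nabla^2u|^2\le C\int_{Z_1}|\nabla^2u|^2.$$

*Proof.* By homogeneity it suffices to bound the left side when $\int_{Z_1}|\nabla^2u|^2\le1$. Subtract an affine function so that $\int_{Z_1}|\nabla u|^2\le C$. The cone $\mathcal K^+_{K'}$ is convex, so we may mollify, argue with a smooth function, and pass to the limit.

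The mean of the Hessian along a segment lies in $\mathcal K_{K'}^+$. Hence
$$|\nabla u(p)-\nabla u(z)|\,|p-z|\le K'\,(\nabla u(p)-\nabla u(z))\cdot(p-z).\tag{4.1}$$
Let $\xi$ be a horizontal unit vector. By averaging, there is a point $z$ with $|z'|<1$ and $5/4<z_d<7/4$ such that $|\nabla u|\le C$ at both points $z_\pm=z\pm(3K'+6)\xi$.

For $p$ in the region on the left side, $|p-z|\le3$ and $|p-z_\pm|\ge3K'+3$. Add (4.1) for $z_+$ and $z_-$, and use $z_++z_-=2z$. This gives
$$2(3K'+3)|\nabla u(p)|\le6K'|\nabla u(p)|+C.$$
So $|\nabla u|\le C$ in that region.

On each slice of the region parallel to the first two axes, $(\partial_1u,\partial_2u)$ is the gradient of a convex function. It is therefore injective on the set where its Jacobian is positive. The integral of the Jacobian over the slice is at most the area of the image, which is bounded. Since $|\nabla^2u|^2$ is at most a constant times this Jacobian, integration over the slices finishes the proof. ∎

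*Proof of Theorem 4.1.* For an integer $q\ge4$, put $Z=Z_{2^{-q-1}}$ and $Z'=\{|x'|<1/2,\ 2^{-q}<x_d<1/2\}$. We claim that every $u\in H^2(Z)$ satisfies
$$\int_{Z'}|\nabla^2u|^2\le C_1\int_{Z_1}|\nabla^2u|^2+\frac1q\int_Z|\nabla^2u|^2+C_q\int_ZE_u^2,\tag{4.2}$$
where $C_1$ is independent of $q$.

Let $C_1$ be the product of the constants in Lemmas 4.2 and 4.3. Suppose that $u_n$ violates (4.2) with $C_q=n$. Normalize so that $\int_Z|\nabla^2u_n|^2=1$; then $E_{u_n}\to0$. After subtracting affine functions, a subsequence converges weakly to some $u$. By Lemma 4.2, Lemma 4.3 applies to $u$ or to $-u$.

Take a cutoff $0\le\chi\le1$ that equals one on $Z'$ and is supported in $\{|x'|<1,\ 2^{-q-1}<x_d<1\}$. The two lemmas give
$$\limsup\int_{Z'}|\nabla^2u_n|^2\le C_1\int_{Z_1}|\nabla^2u|^2\le C_1\liminf\int_{Z_1}|\nabla^2u_n|^2.$$
This contradicts the violation of (4.2), whose middle term is $1/q$.

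Now place copies of $Z$ along the boundary. For $z\in\partial\Omega$, take $z$ as the origin and the inner normal as the $x_d$-axis, and scale by $r$. Let $b(x)$ be the distance from $x$ to $\partial\Omega$. Since the boundary is $C^1$, there is $r_0=r_0(q)$ such that, for all $r\le r_0$, we have $rZ\subset\Omega$ and $|b(x)-x_d|\le2^{-q-3}r$ on $rZ$.

Inequality (4.2) is invariant under rigid motions and scaling. Integrate it over $(z,r)\in\partial\Omega\times(0,r_0)$ with the measure $r^{-d}\,dS(z)\,dr$. A point $x\in\Omega$ receives the following total weights.

- It lies in $rZ_1$ only if $b(x)/3\le r\le2b(x)$ and $|z-x|\le Cr$. Its weight there is at most $C$.
- It lies in $rZ$ only if $b(x)/3\le r\le2^{q+2}b(x)$ and $|z-x|\le Cr$. Its weight there is at most $Cq$.
- It lies in $rZ'$ whenever $4b(x)\le r\le2^{q-1}b(x)$ and $z$ is within $r/8$ of a boundary point nearest to $x$. If $b(x)<2^{-q}r_0$, its weight there is at least $c(q-3)$.

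These constants $c,C$ do not depend on $q$. Hence
$$c(q-3)\int_{\{b<2^{-q}r_0\}}|\nabla^2u|^2\le C\int_\Omega|\nabla^2u|^2+CqC_q\int_\Omega E_u^2.$$
Fix $q$ large. We obtain a compact set $\Omega'\subset\Omega$ such that
$$\int_\Omega|\nabla^2u|^2\le2\int_{\Omega'}|\nabla^2u|^2+C\int_\Omega E_u^2.\tag{4.3}$$

If the theorem failed, there would be $u_n$ with $\|\nabla^2u_n\|=1$, $E_{u_n}\to0$ and $\int\chi_0\Delta u_n\to0$. After subtracting affine functions, a subsequence has a weak limit $u$, and $\int\chi_0\Delta u=0$. The sign of $\Delta u$ is constant by Lemma 4.2, so it is zero, and $\nabla^2u=0$. Part 2) of that lemma gives $\int_{\Omega'}|\nabla^2u_n|^2\to0$. This contradicts (4.3). ∎

## 5. THE SMALLEST EIGENVALUES OF THE ALIGNMENT MATRIX

Fix $\chi_0$ as in Theorem 4.1, and put $\beta(a)=\int_\Omega u_a\Delta\chi_0$. This linear functional vanishes on $\mathrm{Aff}$, and $|\beta(a)|\lesssim\|a\|$ by (3.2). Distances and orthogonality in $\mathcal A$ refer to the norm $\|a\|$.

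**Lemma 5.1.** *For every $a\in\mathcal A$,*
$$\operatorname{dist}(a,\mathrm{Aff})^2\lesssim\mathcal J(a)+\mathcal B(a)\lesssim\mathcal J(a)+\beta(a)^2,\qquad\|\nabla a\|^2\lesssim\mathcal J(a)+\|a\|^2.$$

*Proof.* Theorem 4.1 and (3.1) give $\|\nabla^2u_a\|^2\lesssim\mathcal J+\beta^2$, and then $\mathcal B\lesssim\mathcal J+\beta^2$. By the Poincaré inequality there is an affine $g$ with $\|u_a-g\|^2\lesssim\|\nabla^2u_a\|^2\lesssim\mathcal J+\mathcal B$. Applying (3.2) to $a-g$ bounds the distance. The last claim follows from (3.3) and $\|\nabla u_a\|\lesssim\|u_a\|+\|\nabla^2u_a\|$. ∎

**Theorem 5.2.** *Let $d\ge2$ and $h\le h_0$, and let the sections follow a simple well-shaped tiling over $\Omega$. For all thicknesses $\delta_F\in[0,1]$,*
$$\lambda_{d+3}(\Phi)\asymp\Lambda.$$

*Proof.* Consider the subspace of all $a\perp\mathrm{Aff}$ with $\beta(a)=0$. It has codimension at most $d+2$, and on it Lemma 5.1 gives $\mathcal J(a)\gtrsim\|a\|^2$. Lemma 3.3 and the Courant–Fischer theorem give the lower bound.

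For a polynomial $g$ of degree at most two, let $a_i$ be its first-order Taylor polynomial at a fixed point of $\Omega_i$. Then $J_F\lesssim h^2|\nabla^2g|$ and $|\kappa_F|\lesssim h|\nabla^2g|$. For small $h$ it follows that $\mathcal J+\mathcal B\lesssim|\nabla^2g|^2\lesssim\|a\|^2$. These families form a space of dimension $(d+1)(d+2)/2\ge d+3$, which gives the upper bound. ∎

We now describe the gap. Let $w$ minimize $\mathcal J$ among unit vectors orthogonal to $\mathrm{Aff}$, and put
$$\rho^2=\mathcal J(w),\qquad\pi_F=h^{d-2}\kappa_F(w)^2.$$
These numbers depend on the cells and not on the sample. We call $\rho$ the *defect*. It vanishes exactly when some continuous function is affine on every cell without being globally affine.

**Theorem 5.3.** *Under the assumptions of Theorem 5.2, we have $\rho^2+\sum_F\pi_F\asymp1$ and*
$$\lambda_{d+2}(\Phi)\asymp\Lambda\Big(\rho^2+\sum_F\pi_F\,\delta_F^2\Big).$$

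*Proof.* The quadratic test families above show that $\rho\lesssim1$. Lemma 5.1 then gives $1\lesssim\mathcal J(w)+\mathcal B(w)\lesssim1$, which is the first claim.

Put $\mu=\mathcal J(w)+\mathcal B_\delta(w)$, so that $\mu\lesssim1$. By Lemma 3.3, we must show that the minimum of $\mathcal J+\mathcal B_\delta$ over unit vectors $a\perp\mathrm{Aff}$ is comparable to $\mu$. It is at most $\mu$, by taking $a=w$.

For the lower bound, write $a=tw+a'$ with $a'\perp w$. Since $w$ is an eigenvector of $\mathcal J$,
$$\mathcal J(a)=t^2\rho^2+\mathcal J(a').$$
The proof of Theorem 5.2 shows that the $(d+3)$-rd eigenvalue of $\mathcal J$ is bounded below, so $\|a'\|^2\lesssim\mathcal J(a')$. Lemma 5.1 then gives $\mathcal B(a')\lesssim\mathcal J(a')$. Consequently,
$$t^2\mathcal B_\delta(w)\le2\mathcal B_\delta(a)+2\mathcal B(a')\lesssim\mathcal B_\delta(a)+\mathcal J(a).$$
Also $t^2\rho^2\le\mathcal J(a)$, and $(1-t^2)\mu\lesssim\|a'\|^2\lesssim\mathcal J(a)$. Adding these three bounds gives $\mu\lesssim\mathcal J(a)+\mathcal B_\delta(a)$. ∎

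**Corollary 5.4.** *Assume the hypotheses of Theorem 5.2.*

*1) If $d\ge3$, or the tiling is a Voronoi tiling, then $\rho=0$. The null space of $\Phi$ equals $\operatorname{span}[e,T^T]$ if and only if at least one pair of sections is fully overlapped. Otherwise it has dimension $d+2$.*

*2) For a Voronoi tiling whose sites are at least $\alpha h$ apart, and with $V_F=T(:,I_F)$,*
$$\lambda_{d+2}(\Phi)\asymp\frac\Lambda s\sum_F\delta_F^2\asymp\frac{h^2}N\sum_F\sigma_d(V_F-\bar v_Fe^T)^2.$$

*Proof.* By Definition 3.2,
$$\sigma_d(V_F-\bar v_Fe^T)^2\asymp\ell h^2\delta_F^2.$$
So the pair at $F$ is fully overlapped exactly when $\delta_F>0$.

For $d\ge3$, the cells of any simple face-to-face tiling of $\mathbb R^d$ are the domains of linearity of a convex function ([3, 6]; see [11, 14] for infinite tilings). For Voronoi tilings, (2.1) is such a function. Thus $\rho=0$. By Theorem 5.2 with all $\delta_F=0$, this function is a multiple of $w$ modulo $\mathrm{Aff}$. Hence every $\pi_F$ is positive, and 1) follows.

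In 2), the function $w^0$ of (2.1) has creases $|z_i-z_{i'}|\asymp h$. It equals $|x|^2/2+O(h^2)$, so its distance from $\mathrm{Aff}$ is comparable to one. Therefore $\pi_F\asymp h^d\asymp1/s$. ∎

EXAMPLE 1. In the plane, the gap need not close at all. At a vertex, the creases of $\gamma_v$ are proportional to the sines of the opposite angles. In the honeycomb, slightly tilt one edge leaving a hexagon by moving its far endpoint. The product of the factors $\varrho$ in (3.4) around that hexagon is then different from one, so its creases are bounded by the nearby jumps divided by $h$.

Repeat this change periodically. Step 2 of Lemma 3.4 then gives $\mathcal B\lesssim\mathcal J$, and Lemma 5.1 gives $\rho\asymp1$. So $\lambda_{d+2}(\Phi)\asymp\Lambda$ even when every overlap lies on a line. By Corollary 5.4, this cannot happen for $d\ge3$.

## 6. THE PRACTICAL CASE

In practice, section $i$ is known only through computed local coordinates. We assume that they have the form
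$$\theta_j^{(i)}=O_i(\tau_j+\epsilon_j^{(i)})+t_i,\qquad|\epsilon_j^{(i)}|\le\eta h^2,\tag{6.1}$$
with unknown orthogonal matrices $O_i$ and vectors $t_i$. The errors are otherwise arbitrary. For instance, projecting a patch of diameter $O(h)$ of an isometrically embedded $C^2$ manifold onto one of its tangent planes gives $\eta=O(h)$.

Let $\hat\Phi$ be the alignment matrix built from the $\theta_j^{(i)}$. We keep one more eigenvector than usual and then fit a small Gram matrix to the local metric. Fitting a Gram matrix within a space of low eigenvectors has been used before, for example in [15].

1. Choose an orthogonal eigenbasis of $\hat\Phi$ that begins with $e$. Let $Y\in\mathbb R^{N\times(d+1)}$ hold eigenvectors $2,\dots,d+2$, scaled so that $Y^TY=NI$.
2. On each section, fit the columns of $Y$ by affine functions of $\theta^{(i)}$, using least squares. Let $A_i\in\mathbb R^{d\times(d+1)}$ hold their gradients.
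3. Find a symmetric matrix $G$ minimizing $\sum_i|A_iGA_i^T-I|$.
4. Let $W\in\mathbb R^{(d+1)\times d}$ be such that $WW^T$ is the part of $G$ belonging to its $d$ largest eigenvalues. Output the rows $\hat\tau_j$ of $YW$.

**Theorem 6.1.** *Assume the hypotheses of Theorem 5.2, and (6.1) with $\eta\le\eta_0$ for a sufficiently small constant $\eta_0$. Then $\lambda_{d+3}(\hat\Phi)\asymp\Lambda$, and some rigid motion $g$ satisfies*
$$\Big(\frac1N\sum_j|\hat\tau_j-g(\tau_j)|^2\Big)^{1/2}\lesssim\eta.$$
*The constants do not depend on $h$, $k$, $\ell$ or the thicknesses.*

*Proof.* *Step 1: the spectrum.* Define $\hat Q,\hat{\mathcal D},\hat{\mathcal M}$ by evaluating $a_i$ at $\tau_j+\epsilon_j^{(i)}$. Then $y^T\hat\Phi y=\min_a\hat Q(y,a)$ and $\hat{\mathcal M}\asymp\mathcal M$.

Only shared points contribute to $\hat{\mathcal D}$, and each section has $O(\ell)$ of them. Hence
$$|\hat{\mathcal D}(a)^{1/2}-\mathcal D(a)^{1/2}|\lesssim\eta(\Lambda N)^{1/2}\|\nabla a\|.$$
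For small $\eta_0$, Lemmas 3.3 and 5.1 now give
$$\mathcal J\lesssim\frac{\hat{\mathcal D}}{\Lambda N}+\eta^2\|a\|^2,\qquad\frac{\hat{\mathcal D}}{\Lambda N}\lesssim\mathcal J+\mathcal B+\eta^2\|a\|^2.\tag{6.2}$$
The principal-angle argument of Lemma 3.3 applies to $\hat\Phi$. Using the two subspaces from the proof of Theorem 5.2, we get $\lambda_{d+3}(\hat\Phi)\asymp\Lambda$.

For $y\in\mathbb R^N$, let $a^y$ minimize $\hat Q(y,\cdot)$. Then
$$\hat{\mathcal M}(a^y)+y^T\hat\Phi y\asymp|y|^2,\qquad\hat{\mathcal D}(a^y)\le y^T\hat\Phi y.\tag{6.3}$$
By (6.2) and Lemma 5.1,
$$\|a^y\|^2+\|\nabla a^y\|^2+\mathcal J(a^y)+\mathcal B(a^y)\lesssim\frac1N\Big(|y|^2+\frac{y^T\hat\Phi y}\Lambda\Big).\tag{6.4}$$

*Step 2: the coordinates are close to the span of $Y$.* Translate so that $\sum_j\tau_j=0$. Let $a\in\mathrm{Aff}$ be a coordinate function, and let $y$ minimize $\hat Q(\cdot,a)$. Then
$$|y_j-a(\tau_j)|\le\eta h^2,\qquad y^T\hat\Phi y\le\hat{\mathcal D}(a)\lesssim\eta^2\Lambda N.$$
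The family $a^y-a$ is the least squares fit of the residual in $\hat Q(y,a)$. So $\|a^y-a\|^2\lesssim\eta^2\Lambda$, and $\|\nabla(a^y-a)\|^2\lesssim\eta^2\Lambda/h^2\lesssim\eta^2$.

Let $r$ be the component of $y$ orthogonal to $e$ and to $Y$. By Step 1,
$$\Lambda|r|^2\lesssim r^T\hat\Phi r\lesssim\eta^2\Lambda N.$$
Then (6.4) gives $\|\nabla a^r\|\lesssim\eta$. Doing this for all $d$ coordinates produces $W_0\in\mathbb R^{(d+1)\times d}$ such that
$$|YW_0-T^T|\lesssim\eta\sqrt N,\qquad\frac1s\sum_i|A_iW_0-O_i|^2\lesssim\eta^2.\tag{6.5}$$
The eigenvalues of $TT^T/N$ are comparable to one, and so are the singular values of $W_0$.

By (6.5), the matrix $G_0=W_0W_0^T$ satisfies $s^{-1}\sum_i|A_iG_0A_i^T-I|\lesssim\eta$. Since $G$ is a minimizer,
$$\frac1s\sum_i|A_i(G-G_0)A_i^T|\lesssim\eta.\tag{6.6}$$

*Step 3: the Gram matrix is determined.* We claim that, if $h_0$ and $\eta_0$ are small enough, every symmetric $X$ satisfies
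$$\frac1s\sum_i|A_iXA_i^T|\gtrsim|X|.\tag{6.7}$$
Otherwise there is a sequence of instances with $h,\eta\to0$, and matrices of norm one converging to some $X$, along which the left side tends to zero.

Apply the map $y\mapsto u_{a^y}$ to the columns of $Y$. By (6.4) and Lemma 3.4, the resulting functions are bounded in $H^2(\Omega)$. Along a subsequence they converge in $H^1$ to $u_1,\dots,u_{d+1}\in H^2(\Omega)$, and $W_0$ converges to some $W_*$.

Put $A(x)=[\nabla u_1,\dots,\nabla u_{d+1}]$. By (3.3), the function equal to $O_i^TA_i$ on $\Omega_i$ converges to $A$ in $L^2(\Omega)$. Hence, almost everywhere,
$$AXA^T=0,\qquad AW_*=I.$$

For a unit vector $z$ and any constant $c$, we have $|Yz-ce|^2\ge N$, while the $\hat\Phi$-energy of $Yz-ce$ is $O(\Lambda N)=o(N)$. By (6.3) and (3.2), the function $\sum_pz_pu_p$ is therefore not constant. In other words, $Az\not\equiv0$ for every $z\ne0$.

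Complete $W_*$ to an invertible matrix $[W_*,z]$. The field $b=Az$ belongs to $H^1(\Omega)$. It is not constant, since otherwise $A(z-W_*b)\equiv0$. Write
$$X=[W_*,z]\begin{bmatrix}X_0&v\\v^T&t\end{bmatrix}[W_*,z]^T.$$
Then $X_0+vb^T+bv^T+t\,bb^T=0$ almost everywhere.

If $t\ne0$, the matrix $(b+v/t)(b+v/t)^T$ is constant, so $b$ takes at most two values. This is impossible for a nonconstant $H^1$ field on a connected domain. If $t=0$ and $v\ne0$, the equation determines $b$, which is also impossible. Hence $X=0$. This contradiction proves (6.7).

*Step 4: conclusion.* By (6.6) and (6.7), $|G-G_0|\lesssim\eta$. The matrix $G_0$ has rank $d$, and its nonzero eigenvalues are comparable to one. So $W$ is well defined and $|WW^T-W_0W_0^T|\lesssim\eta$.

The Procrustes bound [1, Theorem 1] states that $\min_O|W-W_0O|\le(1+\sqrt2)\,|WW^T-W_0W_0^T|/\sigma_d(W_0)$ over orthogonal $O$, provided that $|WW^T-W_0W_0^T|\le\sigma_d(W_0)^2/2$. Combining it with (6.5) proves the theorem. ∎

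EXAMPLE 2. The extra eigenvector is needed. Take a Voronoi tiling, and suppose every point of section $i$ lies within $\delta h$ of $\Omega_i$. Let $w_i^0$ be the affine piece of (2.1) on $\Omega_i$. For a small fixed vector $\xi\ne0$, put
$$\tau_j'=\tau_j+\xi\,w^0(\tau_j),\qquad L_i(x)=x+\xi\,w_i^0(x),\qquad\theta_j^{(i)}=L_i^{-1}(\tau'_j).$$
On section $i$ we have $w^0-w_i^0=O(\delta h^2)$. So (6.1) holds with $\eta=O(\delta)$.

Each $\theta^{(i)}$ is an exact affine image of the $\tau_j'$, whose coordinates are therefore null vectors of $\hat\Phi$. The usual procedure can return the $\tau_j'$. Since $w^0=|x|^2/2+O(h^2)$, they are at root mean square distance comparable to $|\xi|$ from every affine image of the $\tau_j$. For small $\delta$, the procedure of Theorem 6.1 has error $O(\delta)$ on the same input.

## 7. CONCLUDING REMARKS

For sections that follow a simple well-shaped tiling in dimension at least two, thin overlaps endanger only one eigenvalue. The square law of [20] describes that eigenvalue, with the overlaps averaged over the whole tiling, and approximately isometric local coordinates suffice to remove its eigenvector. The interval and the square grid of Section 2 show that neither $d\ge2$ nor simplicity can be dropped.

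Three questions remain.

1. The constant in Theorem 4.1 comes from compactness. It would be useful to know its dependence on $K$, $d$ and $\Omega$.
2. Definition 3.1 excludes very short edges, so random Voronoi tilings are not covered.
3. In the plane, we have described the defect $\rho$ variationally. We do not have a formula for it in terms of the angles of the cells.

## 8. REFERENCES

[1] E. Arias-Castro, A. Javanmard and B. Pelletier. Perturbation bounds for Procrustes, classical scaling, and trilateration, with applications to manifold learning. *J. Mach. Learn. Res.*, 21, 2020. arXiv:1810.09569.

[2] K. Astala, T. Iwaniec and G. Martin. *Elliptic Partial Differential Equations and Quasiconformal Mappings in the Plane*. Princeton University Press, 2009.

[3] F. Aurenhammer. A criterion for the affine equivalence of cell complexes in $R^d$ and convex polyhedra in $R^{d+1}$. *Discrete Comput. Geom.*, 2:49–64, 1987.

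[4] J. M. Ball. Strict convexity, strong ellipticity, and regularity in the calculus of variations. *Math. Proc. Cambridge Philos. Soc.*, 87:501–513, 1980.

[5] M. Brand. Charting a manifold. *Advances in Neural Information Processing Systems*, 15, 2003.

[6] C. Davis. The set of non-linearity of a convex piecewise-linear function. *Scripta Math.*, 24:219–228, 1959.

[7] D. Faraco and X. Zhong. Geometric rigidity of conformal matrices. *Ann. Sc. Norm. Super. Pisa*, 4:557–585, 2005.

[8] G. Friesecke, R. James and S. Müller. A theorem on geometric rigidity and the derivation of nonlinear plate theory from three-dimensional elasticity. *Comm. Pure Appl. Math.*, 55:1461–1506, 2002.

[9] S. Gortler, C. Gotsman, L. Liu and D. Thurston. On affine rigidity. *J. Comput. Geom.*, 4, 2013. arXiv:1011.5553.

[10] L. Kovalev. Quasiconformal geometry of monotone mappings. *J. London Math. Soc.*, 75:391–408, 2007.

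[11] C. Lautensack and S. Zuyev. Random Laguerre tessellations. *Adv. Appl. Probab.*, 40:630–650, 2008.

[12] M. Lewicka, L. Mahadevan and M. R. Pakzad. The Monge–Ampère constraint: matching of isometries, density and regularity, and elastic theories of shallow shells. *Ann. Inst. H. Poincaré C*, 34:45–67, 2017.

[13] C.-K. Li, R.-C. Li and Q. Ye. Eigenvalues of an alignment matrix in nonlinear manifold learning. *Commun. Math. Sci.*, 5:313–329, 2007.

[14] K. Rybnikov. Stresses and liftings of cell-complexes. *Discrete Comput. Geom.*, 21:481–517, 1999.

[15] A. Singer. A remark on global positioning from local distances. *Proc. Natl. Acad. Sci.*, 105:9507–9511, 2008.

[16] V. Šverák. On Tartar's conjecture. *Ann. Inst. H. Poincaré C*, 10:405–412, 1993.

[17] Y. Teh and S. Roweis. Automatic alignment of local representations. *Advances in Neural Information Processing Systems*, 15, 2003.

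[18] W. Whiteley. A matroid on hypergraphs, with applications in scene analysis and geometry. *Discrete Comput. Geom.*, 4:75–95, 1989.

[19] Q. Ye, H. Zha and R.-C. Li. Analysis of an alignment algorithm for nonlinear dimensionality reduction. *BIT*, 47:873–885, 2007.

[20] H. Zha and Z. Zhang. Spectral analysis of alignment in manifold learning. *Proc. IEEE ICASSP*, 2005.

[21] H. Zha and Z. Zhang. Spectral properties of the alignment matrices in manifold learning. *SIAM Review*, 51:545–566, 2009.

[22] Z. Zhang and H. Zha. Principal manifolds and nonlinear dimensionality reduction via tangent space alignment. *SIAM J. Sci. Comput.*, 26:313–338, 2004.
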